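# Routing two nets: from grid inequalities to rectangular dissections

Claude

*Autonomous unpublished manuscript*

This paper concerns the routing polyhedron of two nets, each with two terminals, in a graph with unit capacities. Grötschel, Martin and Weismantel characterized the facets among the grid inequalities. These have 0/1 coefficients and right-hand side one, and they vanish on an $h\times 2$ grid whose corners are the terminals and whose horizontal edges form a cut. We drop the cut assumption and replace the grid by the graph of any dissection of a rectangle into rectangles, no four of which meet in a point. For every such subgraph of an arbitrary graph, we describe all valid inequalities of this form geometrically, and we derive necessary and sufficient conditions for facets of a full-dimensional polyhedron. The facets are listed explicitly for the complete graph on the nodes of the dissection. In any graph they can be recognized in polynomial time within the subclass of link-free inequalities, which contains the valid grid inequalities. We also obtain exponentially many facets for switchboxes with an even number of nodes and terminals in the corners. Finally, for plane graphs whose terminals alternate on the outer face, one linear program of polynomial size implies all link-free inequalities.

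*Key words:* Steiner tree packing, edge-disjoint paths, facet, rectangular dissection, separation.

## 1. Introduction

In VLSI design, prescribed sets of terminals, called nets, have to be joined by wires that share no edge of a routing graph. Cutting plane methods for this task need inequalities that express how the nets obstruct one another. The most basic obstruction comes from two nets that have to cross, and it already occurs in the following problem.

**Problem 1.1. (The Weighted Routing Problem for Two Nets)**

*Instance:* A loopless graph $G=(V,E)$, possibly with parallel edges, with non-negative edge weights. A net list $\mathcal N=\{T_1,T_2\}$, where $T_k=\{s_k,t_k\}$ and the four terminals are distinct.

*Problem:* Find edge sets $S_1,S_2\subseteq E$ of minimum total weight such that

(i) $S_k$ contains an $[s_k,t_k]$-path for $k=1,2$,

(ii) $S_1\cap S_2=\emptyset$.

A pair satisfying (i) and (ii) is a *routing*. The polyhedral study of routings, for any number of nets and terminals, is due to Grötschel, Martin and Weismantel ([4], [5], [6], [7]). The result closest to ours is Theorem 2.6 of [4]. It starts from an $h\times2$ grid with the terminals in its corners, which admits no routing. Assuming that the horizontal edges of this grid form a cut of $G$, it determines which further coefficients must be set to zero so that the requirement to leave the grid becomes a facet. The authors remark that the required grid is seldom present in practice, and they separate related inequalities by a greedy heuristic.

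We allow any rectangular dissection in place of the grid, and any graph around it. By the two paths theorem ([14], [15]) and a theorem on rectangular drawings ([16]), dissections are precisely the irreducible graphs without a routing (Proposition 2.6). Without the cut assumption a new effect appears: a net may use certain diagonals of the rectangles at no charge. Our main work is to identify these diagonals and to show that they interact only inside a single rectangle. The step from validity to facets then follows the argument of [4].

Several of our tools are known. We encode plane routings by face labelings, that is, by retractions of the dual graph onto a 4-cycle, and we use a Sperner-type count as in [8]; see also [11]. Shifting face potentials is standard for planar flows ([9]), and rotating a system of paths around a hole goes back to [12]. The blocks defined below correspond to separating 4-cycles in the theory of rectangular duals ([3]).

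Section 2 contains the characterization, and Section 3 treats separation. Section 4 works out the facets for complete graphs and for switchboxes.

## 2. The routing polyhedron

We use the notation of [4]. The *routing polyhedron* $\mathrm{STP}=\mathrm{STP}(G,\mathcal N,\mathbb 1)$ is the convex hull of the incidence vectors $(\chi^{S_1},\chi^{S_2})$ of all routings. Its points are written $x=(x^1,x^2)$, and $x^k(A)=\sum_{e\in A}x^k_e$.

A *dissection* divides a rectangle $R$ into finitely many closed axis-parallel rectangles, the *tiles*, so that no point lies in four tiles. Its graph $\hat G=(\hat V,F)$ has the corners of the tiles as nodes. The edges are the pieces of tile sides between consecutive nodes. The terminals $s_1,s_2,t_1,t_2$ are the NW, NE, SE and SW corners of $R$. They have degree two, and all other nodes have degree three.

For arguments in the plane we attach to each terminal a horizontal *ray* pointing away from $R$. At every node, exactly three of the four axis directions then carry an edge or a ray. The exterior of $R$ splits into a northern, an eastern, a southern and a western *outer face*.

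The *legs* of $X\subseteq\hat V$ are the edges of $F$ with exactly one end in $X$ and the rays at terminals in $X$. Their number $d(X)$ is a submodular function of $X$.

A *block* is a rectangle $B$ that is a union of tiles and whose node set $V(B)$ has legs only at the four corners of $B$. Thus $d(V(B))=4$, and each side of $B$ borders a single face on the outside. The tiles in $B$ form a dissection, whose blocks are the blocks contained in $B$. We call $B$ *anchored* if there are blocks
$$R=B_0\supseteq B_1\supseteq\dots\supseteq B_p=B,\qquad p\ge0,$$
such that $B_j$ meets the boundary $\partial B_{j-1}$ for $j=1,\dots,p$.

The *1-diagonal* of a tile joins its NE and SW corners, and the *2-diagonal* joins its NW and SE corners. A diagonal is *pinned* if there is an anchored block whose boundary contains both of its ends.

For example, cut $R$ into three columns and cut the middle column into three tiles, one above the other. Both diagonals of the central tile are pinned, by the middle column. In the pinwheel dissection, which also has five tiles, neither diagonal of the central tile is pinned.

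**Lemma 2.1. (Blocks)**

(a) *If $B$ is a tile or a block, then $\hat G$ contains four disjoint paths that join the NW, NE, SE, SW corners of $B$ to $s_1,s_2,t_1,t_2$, respectively, and use no edge in $B$.*

(b) *If $|X|\ge2$, then $d(X)\ge4$. Equality holds if and only if $X$ is the node set of an edge or of a block.*

(c) *A pinned diagonal that lies in a block $B$ is also pinned in the dissection of $B$.*

**Proof.** (a) Every node other than $s_1$ has an edge going north or west. Following such edges leads to $s_1$, and in particular $\hat G$ is connected. The other terminals are reached in the same way. The four paths that start at the corners of $B$ stay in disjoint quadrants, each of which meets $B$ in its corner only.

(b) An isolated node of $\hat G[X]$ has three legs, and different components have different legs. It therefore suffices to treat the case that $\hat G[X]$ is connected.

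Walk around the unbounded face of $\hat G[X]$. At an angle of $j\cdot90^\circ$ in this face, the walk turns by $(j-2)\cdot90^\circ$, so the numbers $j-2$ add up to 4. Such an angle has $j-1$ axis directions in its interior. Hence it contains at least $\max\{j-2,0\}$ legs, and $d(X)\ge4$.

If $d(X)=4$, then no angle has $j=1$, no angle with $j=2$ contains a leg, and no bounded face contains a leg. So the walk runs back and forth along a segment, or it bounds a rectangle. The segment has no inner node, since that node would have a leg. The rectangle has legs only at its corners, and all nodes inside it belong to $X$ because $\hat G$ is connected. The converse is immediate.

(c) Let the chain $B_0,\dots,B_p$ pin the diagonal. Each $B\cap B_j$ is a rectangle that is a union of tiles and contains the diagonal. Each of its sides lies in the corresponding side of $B$ or of $B_j$, so it is a block. Since $B_j$ meets $\partial B_{j-1}$, these two blocks have corresponding sides on a common line. This remains true after intersecting both with $B$. Finally, the ends of the diagonal lie on $\partial(B\cap B_p)$. □

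Let $\Delta$ be a set of diagonals, at most one from each tile, so that $\hat G+\Delta$ is a plane graph. A *labeling* is a map $\lambda$ from its faces to $\mathbb Z_4$ with two properties. The northern, eastern, southern and western outer faces get $0,1,2,3$, and the labels on the two sides of an edge never differ by 2. An edge or ray has *type 1* if these labels are $\{3,0\}$ or $\{1,2\}$, and *type 2* if they are $\{0,1\}$ or $\{2,3\}$. We use two facts.

**(L1)** The edges of type 1 and of type 2 form a routing. Indeed, the edges and rays of type 1 separate the labels $0,1$ from the labels $2,3$. Every node therefore meets an even number of them, and the rays among them are those at $s_1$ and $t_1$. Type 2 is analogous. Conversely, every routing that consists of two paths arises in this way. Each path, extended by its rays, cuts the plane in two, and the label of a face is determined by the sides on which it lies.

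**(L2)** Direct every edge or ray that has a type so that the label on its right exceeds the label on its left by one. All rays then point outward. Let $\varepsilon(X)$ be the number of edges and rays directed out of $X$, minus the number directed into $X$. This function is additive, and $\varepsilon(\hat V)=4$. Going once around a node $w$ shows that $\varepsilon(w)\equiv0\pmod 4$. Hence $\varepsilon(w)=0$ unless $w$ is an end of a diagonal in $\Delta$. Conversely, by plane duality, any orientation of some of the edges comes from a labeling if, with the rays directed outward, all $\varepsilon(w)$ are divisible by 4.

**Lemma 2.2. (Adding pinned diagonals)**

*Let $\Delta$ be a set of pinned diagonals, at most one from each tile. Then $\hat G+\Delta$ has no routing in which each net $k$ uses only edges of $F$ and $k$-diagonals. In particular, $\hat G$ has no routing.*

**Proof.** By (L1), such a routing gives a labeling in which no $k$-diagonal has type $3-k$. Choose a dissection, a set $\Delta$ and such a labeling with as few tiles as possible and, subject to this, with $|\Delta|$ minimum.

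Call a block *standard* if the faces bordering it on the north, east, south and west have the labels $0,1,2,3$. No block other than $R$ is standard. Otherwise, by Lemma 2.1(c), restricting the labeling to it would give a smaller counterexample.

(1) *No tile meets two opposite sides of $R$.*

By symmetry, suppose that the tile $f$ meets the left and right sides. Let $\phi$ and $\psi$ be the faces within $f$ along its top and bottom sides. If $f$ meets the top of $R$, then $\phi$ is adjacent to the label 0. Otherwise the part of $R$ above $f$ is a block, which is not standard. In both cases $\lambda(\phi)\ne2$. Likewise $\lambda(\psi)\ne0$. There are three possibilities.

- The tile has no diagonal in $\Delta$. Then $\phi=\psi$ is adjacent to the labels 1 and 3, so its label is 0 or 2.
- The tile has its 1-diagonal in $\Delta$. Then $\phi$ is adjacent to the label 3 and $\psi$ to the label 1. Hence $\lambda(\phi)\in\{3,0\}$ and $\lambda(\psi)\in\{1,2\}$, and the diagonal has type 2.
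- The tile has its 2-diagonal in $\Delta$. In the same way $\lambda(\phi)\in\{0,1\}$ and $\lambda(\psi)\in\{2,3\}$, and the diagonal has type 1.

Each possibility is a contradiction.

(2) *No diagonal in $\Delta$ has both ends on $\partial R$.*

By symmetry, consider a 1-diagonal with both ends on $\partial R$. By (1), its tile contains $s_1$ or $t_1$, say $s_1$. The triangle at $s_1$ is adjacent only to the northern and western outer faces and to the other triangle of the tile. Its label is therefore 3 or 0. Since the diagonal does not have type 2, the other triangle also has label 3 or 0. Give the latter label to the whole tile and delete the diagonal. This contradicts the choice of $\Delta$.

A *border block* is a block other than $R$ that meets $\partial R$. By (2) and the definition of pinned diagonals, every diagonal in $\Delta$ lies in a border block, and hence in a maximal one.

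(3) *Distinct maximal border blocks have no common node.*

Let $B$ and $B'$ be maximal border blocks with a common node. This node has at least two neighbours in each of them, and at most three in $\hat G$. Thus $|V(B)\cap V(B')|\ge2$. Submodularity and Lemma 2.1(b) give $d(V(B)\cup V(B'))\le4$, so the union is the node set of a block $B''$.

Suppose that $B''=R$. Then one of $B,B'$ contains two terminals, and hence a whole side of $R$. The opposite side of that block borders a single tile, contrary to (1). So $B''$ is a border block, and $B=B''=B'$.

We can now finish the proof. Nodes outside the maximal border blocks have $\varepsilon=0$. By (3) and $\varepsilon(\hat V)=4$, some maximal border block $B$ has $\varepsilon(V(B))\ge4$. Again by (3), no diagonal in $\Delta$ has exactly one end in $B$. So all four legs of $B$ point outward, and the labels of the four faces around $B$ increase by one in clockwise order. One of these faces is the outer face on the corresponding side of $R$. Hence $B$ is standard, a contradiction. □

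**Lemma 2.3. (Adding any other edge)**

*Let $u,v\in\hat V$ be distinct nodes that are not the ends of a pinned $k$-diagonal, and add a new edge $uv$ to $\hat G$. Then there is a routing with $S_k\subseteq F\cup\{uv\}$ and $S_{3-k}\subseteq F$.*

**Proof.** Reflection in a vertical line exchanges the nets and the two kinds of diagonals, so let $k=1$.

(1) *The nodes $u,v$ are not the ends of any 1-diagonal.*

We colour the faces of $\hat G$ dark or light. Initially only the northern and western outer faces are dark. We darken the tiles one at a time, keeping the dark region closed under moving north or west.

To see that this is possible, list the NW corners of the light part of $R$ from north-east to south-west. Let $f_1,\dots,f_r$ be the light tiles at these corners. The top side of $f_1$ and the left side of $f_r$ border only dark faces. The left side of $f_j$ and the top side of $f_{j+1}$ cannot both extend beyond the dark region, for then these tiles would overlap. So the last $f_j$ whose top side borders only dark faces has the same property on its left side, and it can be darkened.

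Call a node dark if at least two of its three faces are dark, and light otherwise. Initially $s_1$ is the only dark node, and at the end $t_1$ is the only light one. When a tile is darkened, the faces along its top and left sides are dark, and those along its bottom and right sides are light. So exactly its NE and SW corners change colour. Hence at some stage $u$ and $v$ have different colours, say $u$ is dark and $v$ is light.

At any dark node, some edge or ray going north or west has two dark sides. Indeed, if three or four of the quadrants at the node are dark, both directions have dark sides, and one of them carries an edge or ray. If only two quadrants are dark, they are the NW quadrant and one of its neighbours, and they belong to different faces.

The other end of such an edge is dark again, and the only ray with two dark sides is that at $s_1$. So $u$ is joined to $s_1$ by edges with two dark sides. Symmetrically, $v$ is joined to $t_1$ by edges with two light sides. Give these edges and $uv$ to net 1. The edges with one dark and one light side contain an $[s_2,t_2]$-path, by the parity argument of (L1). Give them to net 2.

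(2) *The edge $uv$ is the 1-diagonal of a tile $f$ and is not pinned.*

Take a minimal anchored block containing $f$. One end of the diagonal, say $u$, lies in its interior. By Lemma 2.1(a), it suffices to find a routing between the corners of this block. We may therefore assume that $u\notin\partial R$, and that $R$ is the only block that contains $f$ and meets $\partial R$.

By Lemma 2.1(b), every node set containing $u$ has at least four legs in $\hat G+uv$. Menger's theorem gives four edge-disjoint paths from $u$ to the four rays. Direct them away from $u$. By (L2), they define a labeling with $\varepsilon(u)=4$ and $\varepsilon=0$ at all other nodes. If $uv$ has type 1, we are done by (L1). So suppose that it has type 2.

Form a digraph on the faces, with an arc across each directed edge or ray from its left side to its right side. We try two changes of the labeling.

- If no outer face can be reached from the faces at $u$, subtract one from the labels of all faces that can be reached from them.
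- If the faces at $u$ cannot be reached from an outer face, add one to the labels of all faces from which they can be reached.

In the first case, the label of an unchanged face minus that of an adjacent changed face was $0$ or $-1$, and it becomes $1$ or $0$. The second case is symmetric. In either case we obtain a labeling. Both labels at $uv$ have been shifted by one, so $uv$ now has type 1, and we are done.

If neither change applies, some closed directed walk passes through an outer face and a face at $u$. The faces at $u$ are bounded. So some arc from an outer face to a bounded face lies on a directed cycle. Draw this cycle as a simple closed curve, and let $X$ be the set of nodes it encloses.

The curve crosses exactly the legs of $X$ in $\hat G+uv$, and these are all directed outward or all directed inward. Their number is therefore $|\varepsilon(X)|$. It follows that $u\in X$ and that this number is 4. The chosen arc crosses an edge of $\partial R$, so $X\ne\hat V$ and $X$ contains a node of $\partial R$. In particular $|X|\ge2$. By Lemma 2.1(b), all four legs are legs in $\hat G$, so $v\in X$ and $X$ is the node set of a block. This block contains $f$, meets $\partial R$ and differs from $R$, a contradiction. □

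Now let $G=(V,E)$ be any graph that contains $\hat G$ as a subgraph; $G$ need not be planar. For $F_1,F_2\subseteq E\setminus F$ we call
$$a^Tx:=x^1\big(E\setminus(F\cup F_1)\big)+x^2\big(E\setminus(F\cup F_2)\big)\ \ge\ 1 \tag{2.1}$$
a *dissection inequality*. Every inequality with 0/1 coefficients and right-hand side one that vanishes on $F$ for both nets has this form. A routing is *tight* if it satisfies (2.1) with equality.

A *$k$-link* is a path in $(V,F_k)$ that joins two distinct nodes of $\hat V$ and has no inner node in $\hat V$. The inequality is *link-free* if there are no 1-links and no 2-links.

**Theorem 2.4.**

*Let $\hat G=(\hat V,F)$ be the graph of a dissection, let $G$ be any graph containing $\hat G$, and let $F_1,F_2\subseteq E\setminus F$. Inequality (2.1) is valid for $\mathrm{STP}$ if and only if*

(i) *for $k=1,2$, every $k$-link joins the ends of a pinned $k$-diagonal;*

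(ii) *if a 1-link and a 2-link join the ends of the two diagonals of the same tile, then they have an edge in common.*

*Moreover, $\mathrm{STP}$ is full-dimensional and (2.1) defines a facet if and only if, in addition,*

(iii) *no edge of $E\setminus F$ can be added to $F_1$ or to $F_2$ without violating (i) or (ii);*

(iv) *every edge of $G$ is left unused by some tight routing.*

**Proof.** Assume (i) and (ii), and suppose that some routing violates (2.1). We may take it to consist of two paths $S_k\subseteq F\cup F_k$. Cut them at the nodes of $\hat V$. Every piece of $S_k$ is an edge of $F$ or a $k$-link. By (i), each $k$-link can be replaced by a pinned $k$-diagonal. By (ii), no tile receives two diagonals. This contradicts Lemma 2.2, so (2.1) is valid.

If a $k$-link with ends $u,v$ violates (i), substitute it for the edge $uv$ in Lemma 2.3. The resulting routing violates (2.1).

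If (ii) fails at some tile, route as follows. Net 1 runs from the NW corner down the left side, through its link to the NE corner, and down the right side. Net 2 runs from the NE corner along the top side, through its link to the SE corner, and along the bottom side. Lemma 2.1(a) completes this to a routing that violates (2.1). This proves the first statement.

Now let (2.1) be valid. By the first statement, (iii) says that whenever $a^k_e=1$, some tight routing has $e\in S_k$.

Assume (iii) and (iv). An edge that a routing leaves unused can be added to either net. By (iv), every unit vector is thus a difference of two points of $\mathrm{STP}$, and $\mathrm{STP}$ is full-dimensional. Let $b^Tx=\beta$ hold for all tight routings. If $a^k_e=0$, adding $e$ to net $k$ in a tight routing that avoids $e$ shows that $b^k_e=0$. If $a^k_e=1$, a tight routing with $e\in S_k$ then shows that $b^k_e=\beta$. Hence $b=\beta a$, and (2.1) defines a facet.

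Conversely, let (2.1) define a facet of the full-dimensional polytope $\mathrm{STP}$. Then $a^Tx=1$ is the only hyperplane containing this facet. If (iii) failed, the facet would also lie in a hyperplane $x^k_e=0$. If (iv) failed for an edge $g$, it would lie in $x^1_g+x^2_g=1$, so that $a^Tx=x^1_g+x^2_g$. Since $x^1_g+x^2_g\le1$ is valid, all of $\mathrm{STP}$ would lie in this hyperplane. Both cases are impossible. □

The $h\times2$ grid is the graph of a stack of $h-1$ tiles, and all its diagonals are pinned. If its horizontal edges form a cut of $G$, no link can join the ends of a diagonal. Then (i) and (ii) reduce to the absence of links, which is property (iii) in Theorem 2.6 of [4]. Properties (i) and (ii) of that theorem spell out our condition (iv) for this special case. The next theorem treats (iv) for arbitrary dissections in three situations.

Adapting a term from [4], a *quasi path of net $k$* is a path in $(V,E\setminus F)$ that joins two distinct nodes of $\hat V$, has no inner node in $\hat V$, and has exactly one edge outside $F_k$.

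**Theorem 2.5.**

*In the setting of Theorem 2.4 the following statements hold.*

(a) *If $G$ contains edges $s_1t_1$ and $s_2t_2$, then (i) implies (iv).*

(b) *If (2.1) is link-free, then (iii) holds if and only if, for $k=1,2$, every edge of $E\setminus(F\cup F_k)$ lies on a quasi path of net $k$ whose ends are not those of a pinned $k$-diagonal. For a link-free inequality with a given dissection, one can decide in polynomial time whether (i)–(iv) all hold.*

(c) *If (2.1) is link-free, $F_1=F_2$ and (iii) holds, then (iv) is equivalent to the following two conditions.*

- (α) *Every edge of $E\setminus F$ is missed by some quasi path.*
- (β) *For every $g\in F$ there is a quasi path with ends $u,v$ such that $g$ does not join $u$ and $v$, and no set $X\supseteq\{u,v\}$ with $d(X)=4$ has $g$ as a leg.*

**Proof.** (a) The edge $s_kt_k$ is not in $F$, and by (i) it is not in $F_k$. Give it to net $k$, and route the other net along either of its two paths in $\partial R$. No edge is used by all four of these tight routings.

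(b) Without links, every component of $(V,F_k)$ contains at most one node of $\hat V$. The links created by adding an edge $e$ to $F_k$ are the quasi paths of net $k$ through $e$, and they all have the same ends. Condition (ii) remains true because the other net has no links. This proves the description of (iii). It can be tested in polynomial time, since there are at most $|\hat V|^2$ blocks.

Assume (iii). Reduce a tight routing to two paths and cut them at $\hat V$. One piece is a quasi path, and all others are edges of $F$. Conversely, by Lemma 2.3, every quasi path extends to a tight routing by edges of $F$.

Thus $g\notin F$ is avoided by a tight routing if and only if some quasi path misses $g$. This can be read off from the components of the graphs $(V,F_k\setminus\{g\})$. An edge $g\in F$ is avoided if and only if there is a quasi path of some net $k$, from $u$ to $v$ say, such that $\hat G-g$ contains three edge-disjoint paths joining $s_k$ to $u$, $v$ to $t_k$, and $s_{3-k}$ to $t_{3-k}$. The edge-disjoint paths problem with three terminal pairs is solvable in polynomial time ([13]).

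(c) Now both nets have the same quasi paths. By the proof of (b), it remains to show that $\hat G-g+uv$ has a routing exactly when $u,v$ are as in (β). Any such routing uses $uv$, by Lemma 2.2.

Let $u,v$ be as in (β), named so that $u$ is not an end of $g$. In $\hat G-g+uv$ the set $\{u\}$ has four legs. A larger set $X\ni u$ could have fewer than four only if $d(X)=4$, $g$ is a leg of $X$ and $v\in X$, which is excluded. Menger's theorem gives edge-disjoint paths from $u$ to the four terminals, and hence a routing.

If $g$ joins $u$ and $v$, then $\hat G-g+uv$ is a copy of $\hat G$ and has no routing. Finally, suppose that $X\supseteq\{u,v\}$ has $d(X)=4$ and the leg $g$. By Lemma 2.1(b), $\hat G[X]$ is connected. Shrinking $X$ in $\hat G-g+uv$ therefore gives a plane graph with at most three edges and rays at each node. The two paths of a routing, extended by their rays, would have to meet in a node and use four edges or rays there. So there is no routing. □

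We close this section by showing that dissections are the natural class of subgraphs for Theorem 2.4. The function $d$ makes sense in any graph containing the terminals. Call such a graph *irreducible* if it is connected and $d(X)\ge4$ whenever $|X|\ge2$. The following proposition combines two known theorems.

**Proposition 2.6.**

*An irreducible graph has no routing if and only if it is the graph of a dissection. Every graph of a dissection is irreducible.*

**Proof.** Graphs of dissections are irreducible and have no routing, by Lemmas 2.1 and 2.2.

For the converse we use the edge version of the two paths theorem ([14], [15]; see [2]). It concerns a connected graph without a routing in which no single edge separates both terminal pairs. Such a graph can be contracted to a plane graph with $s_1,s_2,t_1,t_2$ distinct and in this order on the outer face, in which the terminals have degree at most two and the other nodes have degree at most three.

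In an irreducible graph, an edge separating both pairs would give a set with two terminals and $d=3$. So the theorem applies. Every node of the contracted graph has $d\le3$, so nothing has been contracted. Applying $d\ge4$ to pairs of adjacent nodes shows that the graph is simple and that $d(\{w\})=3$ for every node $w$. One side of a bridge would have at most two terminals, and would thus be a single node with $d\le2$. So there is no bridge, and the graph, having maximum degree at most three, is 2-connected.

A cycle of a plane graph is *$j$-legged* if it has no exterior chord and exactly $j$ exterior edges are incident to it. By [16] (see [10]), a 2-connected plane graph with these degrees has a rectangular drawing with the terminals as corners if and only if every 2-legged cycle contains at least two terminals and every 3-legged cycle at least one. This follows from $d(X)\ge4$, where $X$ consists of the nodes on and inside the cycle. □

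## 3. Separation

Throughout this section $G$ is a plane graph with $s_1,s_2,t_1,t_2$ in this order on the outer face. We show that all link-free inequalities can be enforced at once, without searching for a dissection.

Replace every edge by two opposite arcs. For $w\in V$, let $Q_w$ be the set of all $x\ge0$ with $x^1+x^2\le\mathbb 1$ for which there are flows $z^1,z^2\ge0$ with the following properties for $k=1,2$:

- $z^k$ sends one unit from $w$ to each node of $T_k\setminus\{w\}$;
- the two arcs of an edge $e$ together carry at most $x^k_e$ units of $z^k$;
- at most one unit of $z^k$ enters any node.

Let $Q$ be the convex hull of $\bigcup_{w\in V}Q_w$.

**Theorem 3.1.**

*Let $G$ be a plane graph with $s_1,s_2,t_1,t_2$ in this order on the outer face. Then $Q$ contains $\mathrm{STP}$, and $Q$ is the projection of an explicit linear system with $O(|V|(|V|+|E|))$ variables and constraints. Every point of $Q$ satisfies every link-free dissection inequality, for every dissection graph in $G$ with these terminals.*

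**Proof.** The two paths in a routing meet in some node $w$. Directing them away from $w$ shows that the incidence vector of the routing lies in $Q_w$.

The systems defining the $Q_w$ are bounded and have $O(|V|+|E|)$ variables and constraints. Balas's formulation of the convex hull of their union ([1]) takes one copy of each system, scales its right-hand side by $\mu_w\ge0$, where $\sum_w\mu_w=1$, and adds the copies of $x$. This gives the stated size.

It remains to verify a link-free inequality (2.1) for $x\in Q_w$. Let $U_k$ be the node set of the component of $(V,F_k)$ that contains $w$. It has at most one node in $\hat V$.

Suppose that $w\in\hat V$. The edges leaving $U_k$ have total $x^k$-value at least $|T_k\setminus\{w\}|$. Those among them with $a^k_e=0$ are edges of $F$ at $w$. Adding over $k$ and using $x^1+x^2\le\mathbb 1$, we obtain
$$a^Tx\ \ge\ |T_1\setminus\{w\}|+|T_2\setminus\{w\}|-\deg_{\hat G}(w)\ =\ 1.$$

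Suppose that $w\notin\hat V$, and put $U=U_1\setminus\hat V$. At least two units of $z^1$ leave $U$. An edge leaving $U$ with $a^1_e=0$ ends in $U_1\cap\hat V$, and this set receives at most one unit. So at least one unit leaves on edges with $a^1_e=1$, and $a^Tx\ge1$. □

Given a rational point $y$, linear programming duality now yields in polynomial time either an inequality that is valid for $\mathrm{STP}$ and violated by $y$, or a proof that $y\in Q$. In the second case $y$ satisfies all link-free inequalities, including all valid inequalities in the setting of Theorem 2.6 of [4]. The inequality found in the first case need not be a dissection inequality, and we make no claim for inequalities with links.

The method also gives valid cuts for a switchbox with more nets and terminals. One applies it to any two nets and any four distinct terminals of these nets that alternate on the boundary.

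## 4. Complete graphs and switchboxes

We finish with two classes of instances in which the facets can be written down directly.

**Theorem 4.1.**

*Let $\hat G$ be the graph of a dissection and let $G$ be the complete graph on $\hat V$. Then (2.1) defines a facet of $\mathrm{STP}$ if and only if each $F_k$ consists of pinned $k$-diagonals and $F_1\cup F_2$ contains exactly one diagonal of every tile that has a pinned diagonal. If $q$ tiles have two pinned diagonals, there are exactly $2^q$ such facets.*

*As $\hat G$ varies, these are all facet-defining inequalities $a^Tx\ge1$ with 0/1 coefficients for which the edges with $a^1_e=a^2_e=0$ form an irreducible spanning subgraph.*

**Proof.** The links are the single edges of $F_1$ and $F_2$, so the stated condition is (i)–(iii). Theorem 2.5(a) gives (iv). Since such a pair $F_1,F_2$ exists, $\mathrm{STP}$ is full-dimensional, and Theorem 2.4 yields the first part. The common zero edges of a valid inequality $a^Tx\ge1$ contain no routing, so the second part follows from Proposition 2.6. □

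A single tile gives the two alternating cycle facets on four nodes from Theorem 2.5 of [4]. The $h\times2$ grid gives $2^{h-1}$ facets of the complete graph on its nodes. None of them is covered by Theorem 2.6 of [4], since the cut assumption fails.

**Theorem 4.2.**

*Let $G$ be the complete $h\times b$ grid graph with $h,b\ge4$ and $hb$ even. Let $T_1=\{(1,1),(h,b)\}$ and $T_2=\{(1,b),(h,1)\}$. For every perfect matching $M$ of the subgraph induced by the interior nodes, the inequality*
$$x^1(M)+x^2(M)\ \ge\ 1$$
*defines a facet of $\mathrm{STP}$.*

**Proof.** In $\hat G=G-M$, every node other than a terminal has degree three. So no bounded face has an angle greater than $180^\circ$, all bounded faces are rectangles, and $\hat G$ is the graph of a dissection.

Take $F_1=F_2=\emptyset$. There are no links, and the quasi paths are the edges of $M$. These are axis-parallel, so they are not diagonals, and (iii) holds by Theorem 2.5(b). Condition (α) holds because $|M|\ge2$.

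We verify (β). The ends of an edge of $M$ are not adjacent in $\hat G$. By Lemma 2.1(b), we need for each $g\in F$ an edge of $M$ that lies in no block with the leg $g$. By symmetry, let $g$ be horizontal, between columns $c$ and $c+1$. A block with the leg $g$ has its right side in column $c$ or its left side in column $c+1$. If some edge of $M$ joins these two columns, it is as required.

Otherwise every node on that side of such a block has a leg, so the block has only two rows. An edge of $M$ in the block cannot lie on its boundary. It is therefore vertical, and its upper end is a non-corner node of the top side. This node is interior in $G$, and its upward edge belongs to $F$ because $M$ is a matching. This contradicts the definition of a block. So in this case every edge of $M$ is as required. □

Matching disjoint $2\times2$ squares horizontally or vertically shows that Theorem 4.2 gives at least $2^{\lfloor h/2-1\rfloor\lfloor b/2-1\rfloor}$ facets. They can be separated exactly by one minimum-weight perfect matching computation with the weights $y^1+y^2$. Each of them cuts off the point that sends half of each net along either of its two boundary paths, although this point satisfies all cut and capacity inequalities. Theorem 2.6 of [4] does not apply to these instances, because no two terminals are adjacent.
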